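\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cnabla}{\overset{c}{\nabla}}

\title{Virtual Nonholonomic Constraints:\\ Existence and Uniqueness from the Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virtual nonholonomic constraint is a restriction on the velocities of a mechanical system that is maintained by feedback. Anahory Simoes, Stratoglou, Bloch and Colombo proved that a linear constraint is maintained by exactly one control law on the constraint distribution, provided that the control vector fields are independent and span a complement of that distribution. We give a simpler proof of this theorem. We describe the constraint by the one-forms dual to the control vector fields and apply the product rule once. The resulting identity gives existence when read in one direction and uniqueness when read in the other. It comes with a global formula for the feedback, and it requires no rank argument, no vertical lifts and no tangency criterion for invariance.
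\end{abstract}

\section{Introduction}

A constraint on a mechanical system is called virtual when the actuators are responsible for maintaining it. Virtual constraints on the configuration are a standard tool in legged locomotion \cite{westervelt}, and Consolini, Costalunga and Maggiore \cite{ccm} gave them a coordinate-free theory. Griffin and Grizzle \cite{griffin} brought velocity-dependent, or nonholonomic, virtual constraints into the design of walking gaits.

The geometric theory of linear virtual nonholonomic constraints is due to Anahory Simoes, Stratoglou, Bloch and Colombo \cite{asbc}. Their main result \cite[Theorem~1]{asbc} concerns a constraint distribution $\D$ that is complementary to the distribution spanned by independent control vector fields. It says that exactly one control law on $\D$ renders $\D$ invariant. The result was later extended to affine \cite{affine} and nonlinear \cite{nonlinear,symplectic} constraints, and supplemented with a stabilizing feedback \cite{stab}. These works lift the dynamics to the tangent bundle and obtain the feedback from the requirement that the lifted vector field be tangent to the constraint.

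In this note we prove the theorem of \cite{asbc}, under the same hypotheses, directly from the equation of motion. The hypothesis says that each velocity $v$ is, in exactly one way, an admissible velocity plus a combination of the control vector fields. Let $\omega(v)\in\R^m$ be the coefficients of that combination. Along every trajectory with input $u$, the product rule gives
\[
 \frac{d}{dt}\,\omega(\dot q)=u-\hat u(\dot q),
\]
where $\hat u$ is an explicit smooth function. The constraint is $\omega(\dot q)=0$, so it persists if and only if $u=\hat u(\dot q)$.

The ingredients are classical. Differentiating an output and solving for the input is the construction of zero dynamics in relative degree one \cite{isidori}. It is also the equivalent control method for sliding modes \cite{utkin}, where it is customary to rescale the output so that the inputs decouple. The components of $\omega(\dot q)$ are quasi-velocities in the sense of Hamel (see \cite{bmz}). Extending a constrained system to the whole phase space so that the constraints become first integrals is a familiar device in nonholonomic mechanics (see \cite{chang} for an extension theory). Our contribution is the observation that the hypothesis of \cite{asbc} supplies a canonical, global, already decoupled output, with which the intermediate steps of the earlier proofs can be dropped.

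Section~\ref{sec:systems} fixes the setting. Section~\ref{sec:vnc} reviews the earlier proofs, works out an example and proves the theorem. In Section~\ref{sec:connection} we recover the description of the closed-loop dynamics by the induced connection, and Section~\ref{sec:conclusions} concludes.

\section{Mechanical control systems}\label{sec:systems}

Let $(Q,\mathcal G)$ be a Riemannian manifold of dimension $n$, with Levi-Civita connection $\nabla$. All the data below are smooth, and repeated indices are summed. As in \cite{asbc}, we consider the mechanical control system
\begin{equation}\label{eq:system}
 \nabla_{\dot q}\dot q=Y^0(\dot q)+u_aY^a(q),\qquad u=(u_1,\dots,u_m)\in\R^m .
\end{equation}
The map $Y^0:TQ\to TQ$ sends each tangent space to itself and represents an arbitrary external force, which may depend on the velocity. The $Y^1,\dots,Y^m$ are vector fields on $Q$, and their span $\F\subseteq TQ$ is the \emph{input distribution}. A \emph{trajectory} is a twice differentiable curve $q$ together with a function $u$, both defined on a nondegenerate interval containing $0$, such that \eqref{eq:system} holds at every time.

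A linear constraint is a distribution $\D\subseteq TQ$ of constant rank $n-m$.

\begin{definition}
The distributions $\D$ and $\F$ are \emph{transversal} if $T_qQ=\D_q\oplus\F_q$ for every $q\in Q$.
\end{definition}

In that case $\dim\F_q=m$, so $Y^1(q),\dots,Y^m(q)$ is a basis of $\F_q$. This independence is also used in \cite{asbc}.

We need two textbook facts. The first is that the coframe dual to a smooth local frame is smooth, by Cramer's rule. The second is the product rule for a one-form $\alpha$ along a curve $q$:
\begin{equation}\label{eq:product}
 \frac{d}{dt}\,\alpha(\dot q)=(\nabla_{\dot q}\alpha)(\dot q)+\alpha(\nabla_{\dot q}\dot q).
\end{equation}
In coordinates, $(\nabla_v\alpha)(v)=(\partial_i\alpha_j-\Gamma^k_{ij}\alpha_k)v^iv^j$, which is a smooth function of $v\in TQ$. For $\R^m$-valued forms we apply \eqref{eq:product} componentwise.

\section{Virtual nonholonomic constraints}\label{sec:vnc}

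\begin{definition}[\cite{asbc}]\label{def:vnc}
A control function $\D\to\R^m$ makes $\D$ a \emph{virtual nonholonomic constraint} for \eqref{eq:system} if the flow of the closed-loop system maps $\D$ into $\D$.
\end{definition}

Thus every $v\in\D$ is the initial velocity of a closed-loop trajectory, and the velocity of that trajectory stays in $\D$ for as long as it is defined. Flows are not assumed to be complete.

\subsection{Relation with previous proofs}\label{sec:previous}

The proof in \cite{asbc} parallels the holonomic argument of \cite[Proposition~4.4]{ccm}. It has the following steps.
\begin{enumerate}
\item Rewrite \eqref{eq:system} as a vector field $G+u_a(Y^a)^V$ on $TQ$, where $G$ is the drift and $(Y^a)^V$ is the vertical lift of $Y^a$.
\item Replace invariance of the submanifold $\D\subseteq TQ$ by tangency of this vector field to $\D$.
\item Choose local equations $\phi^b(v)=\mu^b(v)=0$ for $\D$, and check in coordinates that $d\phi^b((Y^a)^V)=\mu^b(Y^a)$.
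\item Deduce from transversality that the matrix $C^{ab}=\mu^b(Y^a)$ is invertible.
\item Solve the linear system that expresses tangency, and observe that the solution is smooth.
\end{enumerate}
One can also present the closed-loop vector field as the projection of $G$ in the splitting $T_v(TQ)=T_v\D\oplus\operatorname{span}\{(Y^a)^V_v\}$; see \cite[Proposition~3]{symplectic}. Steps 1 and 2 then remain, and this splitting must still be derived from $TQ=\D\oplus\F$.

The argument closest to ours is that of \cite[Theorem~2]{stab}. It constructs a feedback off the constraint as well, namely $u^*=C^{-1}(-\phi-G(\phi))$, and follows the functions $\phi^b$ along trajectories. It retains the lifted system and the rank argument \cite[Lemma~1]{stab}, and it takes uniqueness from \cite{asbc}. Covariant differentiation of an output along trajectories appears, in the holonomic case, in \cite[Eq.~(29)]{ccm}, again with a matrix that must be shown to be invertible.

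The matrix $C$ arises because the equations of $\D$ are chosen without reference to the inputs. The following example shows what happens when the two are matched.

\subsection{An example}

\begin{example}\label{ex:se2}
On $Q=\R^2\times\mathbb S^1$, take the system of \cite[Examples~1 and~3]{asbc},
\[
 M\ddot x=u\sin\theta-\gamma\dot x,\qquad
 M\ddot y=-u\cos\theta-\gamma\dot y,\qquad
 I\ddot\theta=u,
\]
with $M,I>0$, $\gamma\ge 0$ and the constraint $\dot x\sin\theta-\dot y\cos\theta=0$. Exactly one one-form vanishes on $\D$ and takes the value $1$ on the control vector field, namely $\omega=M(\sin\theta\,dx-\cos\theta\,dy)$. Along any trajectory,
\[
 \frac{d}{dt}\,\omega(\dot q)
 =u+M\dot\theta(\dot x\cos\theta+\dot y\sin\theta)-\frac{\gamma}{M}\,\omega(\dot q).
\]
Hence a motion that starts in $\D$ stays there precisely when $u=-M\dot\theta(\dot x\cos\theta+\dot y\sin\theta)$. This is the control law found in \cite{asbc}.\hfill$\diamond$
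\end{example}

\subsection{Existence and uniqueness of the feedback}

\begin{theorem}[{\cite[Theorem~1]{asbc}}]\label{thm:main}
Suppose that $\D$ and $\F$ are transversal. Then exactly one control function $\D\to\R^m$ makes $\D$ a virtual nonholonomic constraint for \eqref{eq:system}, and this function is smooth.
\end{theorem}

\begin{proof}
By transversality, each $v\in T_qQ$ has a unique decomposition
\[
 v=w+\omega_a(v)\,Y^a(q),\qquad w\in\D_q .
\]
The $\omega_a$ are smooth one-forms on $Q$, since they belong to the coframe dual to $X_1,\dots,X_{n-m}$, $Y^1,\dots,Y^m$ for any local frame $(X_i)$ of $\D$. By construction, $\omega=(\omega_1,\dots,\omega_m)$ satisfies $\ker\omega=\D$ and $\omega(u_aY^a)=u$. Define the smooth function $\hat u:TQ\to\R^m$ by
\begin{equation}\label{eq:feedback}
 \hat u(v)=-(\nabla_v\omega)(v)-\omega(Y^0(v)).
\end{equation}
Substituting \eqref{eq:system} into \eqref{eq:product}, we obtain along every trajectory
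\begin{equation}\label{eq:key}
 \frac{d}{dt}\,\omega(\dot q)
 =(\nabla_{\dot q}\omega)(\dot q)+\omega(Y^0(\dot q))+u
 =u-\hat u(\dot q).
\end{equation}

\emph{Existence.} Under the smooth feedback $u=\hat u(\dot q)$, identity \eqref{eq:key} says that $\omega(\dot q)$ is constant. So the closed-loop flow preserves $\D=\ker\omega$.

\emph{Uniqueness.} Let $\tilde u$ be any control function that makes $\D$ invariant, and let $v\in\D$. Along its closed-loop trajectory with $\dot q(0)=v$ we have $\omega(\dot q)\equiv0$. So \eqref{eq:key} at $t=0$ gives $\tilde u(v)=\hat u(v)$.
\end{proof}

\begin{remark}
The forms $\mu^b$ of Section~\ref{sec:previous} are related to ours by $\mu^b=C^{ab}\omega_a$. If $\D$ is given by prescribed equations, computing $\omega$ from them therefore still amounts to inverting $C$. The proof never introduces $C$, because the existence of $\omega$ is the hypothesis itself. Matrix inversion survives only in the smoothness of a dual coframe. The passage between tangency and invariance disappears as well, because $\D$ is a level set of a first integral.\hfill$\diamond$
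\end{remark}

\begin{remark}
In Definition~\ref{def:vnc} the control function is given on $\D$ only, and a flow on all of $TQ$ requires an extension. Formula \eqref{eq:feedback} provides one, but the choice is immaterial. Let $c=\dot q$ be a maximal solution for $\hat u$ that starts in $\D$. Since it stays in $\D$, it also solves the closed-loop equation of any locally Lipschitz extension of $\hat u|_\D$, whose solutions are unique. It is maximal for that equation too. Otherwise $c$ would converge in $TQ$ at a finite endpoint of its interval, and could be continued as a solution for $\hat u$. Note also that the uniqueness argument assumes no regularity of $\tilde u$.\hfill$\diamond$
\end{remark}

Identity \eqref{eq:key} also yields the affine version of the theorem \cite[Theorem~1]{affine}, and a stabilizing law of the type given in \cite[Theorem~2]{stab}.

\begin{corollary}\label{cor:affine}
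Suppose that $\D$ and $\F$ are transversal, and let $Z$ be a vector field on $Q$. For $k\ge0$ and $v\in T_qQ$, set
\[
 h(v)=\omega(v-Z(q)),\qquad
 u^{(k)}(v)=\hat u(v)+d(\omega(Z))(v)-k\,h(v).
\]
Under the feedback $u^{(k)}$, every trajectory satisfies $h(\dot q(t))=e^{-kt}h(\dot q(0))$ on its interval of definition. The restriction of $u^{(k)}$ to the affine distribution $Z+\D=h^{-1}(0)$ is the only control function on $Z+\D$ that makes it invariant.
\end{corollary}

\begin{proof}
Subtracting $\frac{d}{dt}\,\omega(Z(q))=d(\omega(Z))(\dot q)$ from \eqref{eq:key} gives
\[
 \frac{d}{dt}\,h(\dot q)+k\,h(\dot q)=u-u^{(k)}(\dot q).
\]
If the right side vanishes, we obtain the exponential law, and with it the invariance of $h^{-1}(0)$. If $h(\dot q)\equiv0$, the left side vanishes, and so $u=u^{(k)}(\dot q)$.
\end{proof}

\section{The closed-loop dynamics and the induced connection}\label{sec:connection}

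Assume that $\D$ and $\F$ are transversal, and let $P_\D$ and $P_\F$ be the projections of the splitting $TQ=\D\oplus\F$. The induced constrained connection of \cite{asbc} (see also \cite{lewis}) is
\[
 \cnabla_XY=\nabla_XY+(\nabla_XP_\F)(Y).
\]
In \cite{asbc} the projections enter after the existence theorem has been proved. Our one-forms are the components of one of them, since $P_\F(v)=\omega_a(v)Y^a$. This lets us recover \cite[Theorem~2]{asbc}, which treats the potential force $Y^0=-\operatorname{grad}_{\mathcal G}V$, for a general external force.

\begin{corollary}
Suppose that $\D$ and $\F$ are transversal. A twice differentiable curve $q$ with $\dot q(0)\in\D$ is a closed-loop trajectory for the feedback \eqref{eq:feedback} if and only if
\[
 \cnabla_{\dot q}\dot q=P_\D(Y^0(\dot q)).
\]
\end{corollary}

\begin{proof}
Write $z=\omega(\dot q)$ and $E=\nabla_{\dot q}\dot q-Y^0(\dot q)-\hat u_a(\dot q)Y^a$, so that the closed-loop equation is $E=0$. By \eqref{eq:product} and \eqref{eq:feedback}, $\omega(E)=\dot z$. Moreover,
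\[
 (\nabla_{\dot q}P_\F)(\dot q)=(\nabla_{\dot q}\omega_a)(\dot q)\,Y^a+z_a\nabla_{\dot q}Y^a,
 \qquad P_\D(Y^0)=Y^0-\omega_a(Y^0)Y^a,
\]
and therefore
\begin{equation}\label{eq:compare}
 \cnabla_{\dot q}\dot q-P_\D(Y^0(\dot q))=E+z_a\nabla_{\dot q}Y^a .
\end{equation}
If $E=0$, then $z\equiv z(0)=0$, and the left side of \eqref{eq:compare} vanishes.

Conversely, suppose that the left side vanishes. Applying $\omega$ gives $\dot z+z_a\,\omega(\nabla_{\dot q}Y^a)=0$. This is a homogeneous linear differential equation with continuous coefficients, and $z(0)=0$. Hence $z\equiv0$, and \eqref{eq:compare} gives $E=0$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

When a linear constraint is transversal to the input distribution, existence and uniqueness of the feedback that maintains it both follow from the single identity \eqref{eq:key}. The same computation covers affine constraints and exponential decay of the constraint error, and it leads to the induced connection. The metric entered only through the product rule, so the statements and proofs hold for any affine connection. We have not treated the nonlinear constraints of \cite{nonlinear}, which are not in general described by one-forms on $Q$.

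\end{document}
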